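\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}

\title{An elementary proof of sharp adaptivity\\ in testing for constant volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brutsche and Riepl showed that a multiscale test built from the squared increments of $dZ_t=\sigma(t)dW_t$ detects non-constant volatility at the minimax rate over all H\"older classes. It does so adaptively, and with the exact constant for smoothness $\beta\le1$. We give short, self-contained proofs of all their theorems, for the same test and under weaker conditions on the kernel. Tightness of the test statistic follows from Doob's inequality and one union bound, without chaining. Both minimax bounds then come down to Chebyshev's inequality.
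\end{abstract}

\noindent\textbf{Keywords:} Exact separation constant, maximal inequality, multiscale test, volatility.

\section{Introduction}

This note concerns the model
\[
dZ_t=\sigma(t)\,dW_t,\qquad Z_0=z_0,\quad t\in[0,1],
\]
where $W$ is a Brownian motion and $\sigma:[0,1]\to(0,\infty)$ is deterministic and square-integrable. From the sample $\mathbf Z_n=(Z_{k/n})_{0\le k\le n}$ one has to decide between
\[
H_0:\sigma\text{ is constant}\qquad\text{and}\qquad H_1:\sigma\text{ is not constant}.
\]
\citet{BR} constructed a multiscale test for this problem and proved four theorems: tightness of the test statistic, a minimax lower bound, a matching upper bound, and adaptivity. The test and these results are theirs. Our contribution is a simpler proof of all four.

For a signal in white noise, exact constants for testing in supremum norm go back to \citet{LT}, and the multiscale approach to \citet{DS}. Tightness of multiscale kernel statistics is usually deduced from general chaining theorems for processes on semimetric spaces, as in \citet{DS}, \citet{DW} and \citet{R11}. The proof of \citet{BR}, which is the only one we know for the volatility problem, verifies the increment and entropy conditions of two such theorems. Their lower bound uses hypotheses tuned by the implicit function theorem and a moment inequality of \citet{BRo}. Their upper bound also draws on a lemma of \citet{R08} about H\"older functions.

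We need none of these tools, because of three observations. First, on a small square of locations and bandwidths, the oscillation of the kernel statistic is bounded by a mixture of maxima of martingales. Doob's inequality controls it in one step. If each square is represented by the point with the lowest threshold, the variation of the penalty need not be estimated at all. Second, the hypotheses in the lower bound need not lie exactly at the separation distance. The tolerance in the theorem absorbs the normalization by $\|\sigma\|_{L^2}^2$, so one explicit family serves for every smoothness. Third, all upper bounds follow from one detection criterion, in which the estimated volatility level is handled just as under $H_0$.

Several ingredients are borrowed. Combining a grid with a maximal inequality is classical for increments of Brownian motion \citep{CR}. Scale-dependent grids with a union bound are used for scan statistics by \citet{RW} and \citet{WP}. Integration by parts for kernels of bounded variation appears in \citet{DS} and \citet{SMD}, and the truncated second moment method is standard \citep{IS}. Steps taken from \citet{BR} are marked where they occur.

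Section~\ref{sec:test} recalls the test and states the calibration result, and Section~\ref{sec:minimax} states the minimax results. Each theorem is followed by an outline of the argument. Complete proofs are in Section~\ref{sec:proofs}.

\section{The multiscale test and its calibration}\label{sec:test}

By a \emph{kernel} we mean a function $\psi:\R\to[-1,1]$ of bounded variation that vanishes outside $[-1,1]$ and satisfies $\mu:=\int\psi>0$. This covers the kernels of \citet{BR}, which are in addition nonnegative and H\"older continuous with $\psi(0)=1$. Fix $K\ge1$, let $n>2K$, and put
\[
\cT_n=\{(t,h): K/n\le h<1/2,\ h\le t\le 1-h\},\qquad I_k=\Big(\frac{k-1}{n},\frac kn\Big],\qquad \Delta_k=Z_{k/n}-Z_{(k-1)/n}.
\]
For $\tau=(t,h)$ define
\[
\psi_\tau(s)=\psi\Big(\frac{s-t}{h}\Big),\qquad \lambda_k(\tau)=\sqrt n\int_{I_k}\psi_\tau(s)\,ds,\qquad \Lambda_n(\tau)=\Big(\sum_{k=1}^n\lambda_k(\tau)^2\Big)^{1/2}.
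\]
With $\hat c_n^2=\sum_k\Delta_k^2$, the local statistic and its penalty are
\[
\hat\Psi_n(\tau)=\frac{1}{\sqrt2\,\Lambda_n(\tau)}\sum_{k=1}^n\lambda_k(\tau)\Big(\frac{n\Delta_k^2}{\hat c_n^2}-1\Big),\qquad
\Gamma_n(\tau)=\sqrt{2\eta(\tau)}+2m(\tau)\eta(\tau),
\]
where
\[
\eta(\tau)=2\log\frac1{\Lambda_n(\tau)},\qquad m(\tau)=\frac1{\max\{1,\sqrt n\Lambda_n(\tau)\}}.
\]
In the notation of \citet{BR}, $\Gamma_n=G_n(2\log(1/\Lambda_n),\Lambda_n)$. The multiscale statistic is
\[
M_n=\sup_{\tau\in\cT_n}\big(|\hat\Psi_n(\tau)|-\Gamma_n(\tau)\big).
\]
We write $\P_\sigma$ for the law of the data under the volatility $\sigma$. The following result contains Theorem~2.1 of \citet{BR}.

\begin{theorem}[Calibration]\label{thm:tight}
For every kernel $\psi$, every $K\ge1$ and every constant $c>0$, the sequence $(M_n)_{n>2K}$ is tight under $\P_c$. If $K\ge4/\mu^2$, then also $\Lambda_n^2\ge1/n$ on $\cT_n$.
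\end{theorem}

For the proof, we cover the pairs $(t,h)$ with $h\approx2^{-j}$ by about $2^jj^4$ squares. At one point of each square we apply a $\chi^2$ tail bound. The penalty pays for the factor $2^j$, and raising the threshold by a constant pays for $j^4$. The squares are so small that Doob's inequality handles all their other points.

Multiplying the increments by a constant does not change $M_n$, so its law under $\P_c$ does not depend on $c$. Fix $\alpha\in(0,1)$ and set
\[
\kappa_n^\alpha=\inf\{r:\P_1(M_n\le r)\ge1-\alpha\},\qquad T_n=\1\{M_n>\kappa_n^\alpha\}.
\]
This is the test of \citet{BR}. It has level $\alpha$ for each $n$, and $\kappa_n^\alpha$ is bounded by Theorem~\ref{thm:tight}.

\section{Minimax optimality and adaptivity}\label{sec:minimax}

\subsection{Separation from constancy}

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta>0$. A function $f$ on an interval belongs to $\cH(\beta,L)$ if it is $\lfloor\beta\rfloor$ times differentiable and
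\[
|f^{(\lfloor\beta\rfloor)}(x)-f^{(\lfloor\beta\rfloor)}(y)|\le L|x-y|^{\beta-\lfloor\beta\rfloor}\quad\text{for all }x,y.
\]
Fix $J=[J_1,J_2]\subset(0,1)$ with $J_1<J_2$. The relative deviation of $\sigma$ from constancy and the alternatives at distance at least $r$ are
\[
f_\sigma=\frac{\sigma^2}{\|\sigma\|_{L^2}^2}-1,\qquad
\cA(\beta,L,r)=\Big\{\sigma: f_\sigma\in\cH(\beta,L),\ \sup_{t\in J}|f_\sigma(t)|\ge r\Big\}.
\]

\subsection{Power properties}

A \emph{bump} is a function $g\in\cH(\beta,1)$ on $\R$ with compact support, $|g|\le g(0)=1$ and $\int g\ge0$. Bumps exist for every $\beta$: take a smooth, compactly supported function with values in $[0,1]$ and value one at zero, and dilate it. Put
\[
\rho_n=\rho_n(\beta)=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+1}},\qquad
c_g=\Big(\frac{4L^{1/\beta}}{(2\beta+1)\|g\|_{L^2}^2}\Big)^{\frac{\beta}{2\beta+1}}.
\]
For $\beta\le1$, the function $\psi_\beta(x)=(1-|x|^\beta)_+$ is both a bump and a kernel, and we write $c_*=c_*(\beta,L)$ for $c_{\psi_\beta}$. Throughout, $\epsilon_n>0$ is any sequence with
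\[
\epsilon_n\to0\qquad\text{and}\qquad\epsilon_n^2\log n\to\infty.
\]
The next result contains Theorem~3.1 of \citet{BR}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\beta,L>0$, let $g$ be a bump, and let $\phi_n=\phi_n(\mathbf Z_n)$ be tests of level $\alpha$ for $H_0$. Then
\[
\limsup_{n\to\infty}\ \inf_{\sigma\in\cA(\beta,L,(1-\epsilon_n)c_g\rho_n)}\E_\sigma[\phi_n]\le\alpha.
\]
In particular, this holds with the constant $c_*$ when $\beta\le1$.
\end{theorem}

The hypotheses are obtained by adding to $\sigma^2=1$ a bump of height $(1-\epsilon_n/2)c_g\rho_n$ in one of $N$ disjoint places. A mean and variance computation shows that each likelihood ratio is much smaller than $N$, even under its own hypothesis. This suffices for a truncated second moment argument.

The last theorem contains Theorem~3.5 of \citet{BR}. With $\beta_1=\beta_2$ and $L_1=L_2$ it gives their Theorem~3.4.

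\begin{theorem}[Minimax upper bound and adaptivity]\label{thm:upper}
Let $0<\beta_1\le\beta_2$ and $0<L_1\le L_2$.
\begin{itemize}
\item[(a)] For every kernel $\psi$ there are constants $c=c(\beta,L,\psi)$, bounded for $(\beta,L)$ in compact subsets of $(0,\infty)^2$, such that
\[
\lim_{n\to\infty}\ \inf_{(\beta,L)\in[\beta_1,\beta_2]\times[L_1,L_2]}\ \inf_{\sigma\in\cA(\beta,L,c\rho_n)}\P_\sigma(T_n=1)=1.
\]
\item[(b)] If $0<\beta\le1$ and $\psi=\psi_\beta$, then
\[
\lim_{n\to\infty}\ \inf_{L\in[L_1,L_2]}\ \inf_{\sigma\in\cA(\beta,L,(1+\epsilon_n)c_*\rho_n)}\P_\sigma(T_n=1)=1.
\]
\end{itemize}
\end{theorem}

Up to a tight error, $\hat\Psi_n(\tau)$ is a deterministic multiple of $\int f_\sigma\psi_\tau$. It therefore suffices to find one $\tau$ at which this integral is large. Equivalence of norms on polynomials provides it in (a), and the H\"older condition itself in (b).

\begin{remark}[Exact constant for $\beta>1$]\label{rem:smooth}
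For $\beta>1$, let $\psi_\beta$ minimize $\|g\|_{L^2}$ over all $g\in\cH(\beta,1)$ on $\R$ with $g(0)\ge1$. It is known that the minimizer exists, vanishes outside some interval $[-R,R]$, and satisfies $|\psi_\beta|\le\psi_\beta(0)=1$; see \citet{Don}, \citet{Leo} and \citet{DS}. Since our kernels may change sign, Theorems~\ref{thm:lower} and~\ref{thm:upper}(b) extend to $\beta>1$, with $c_*=c_{\psi_\beta}$ and $\psi=\psi_\beta(R\,\cdot)$. In this range \citet{BR} obtain the rate only. The extension is proved in Subsection~\ref{sub:smooth}, and nothing else depends on it or on the facts just quoted.
\end{remark}

\section{Proofs}\label{sec:proofs}

After some notation and two preliminary lemmas, we prove the three theorems in the order in which they were stated.

\medskip\noindent\textbf{Notation:} We write $\|\cdot\|_p$ for the $L^p$-norm of a random variable and $\cO_\P(1)$ for a tight sequence. The closure of $\cT_n$ is $\overline{\cT}_n$. Under $\P_\sigma$,
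\[
U_k:=\frac{n\Delta_k^2}{\|\sigma\|_{L^2}^2}=v_kX_k^2,\qquad v_k=1+n\int_{I_k}f_\sigma(s)\,ds,
\]
with independent standard Gaussian variables $X_k$. The average $\bar U=n^{-1}\sum_kU_k$ has mean one. The weights $w_k=\lambda_k(\tau)/\Lambda_n(\tau)$ satisfy $\sum_kw_k^2=1$, and we compare
\[
\hat\Psi_n(\tau)=\frac1{\sqrt2}\sum_kw_k\Big(\frac{U_k}{\bar U}-1\Big)\qquad\text{with}\qquad\Psi_n(\tau):=\frac1{\sqrt2}\sum_kw_k(U_k-1).
\]
As $\psi$ has bounded variation, there is a finite signed measure $\nu$ on $[-1,1]$ of total mass zero with $\psi(r)=\nu((-\infty,r])$ for almost all $r$. We put $V=|\nu|([-1,1])$.

\begin{lemma}\label{lem:kernel}
Let $\tau=(t,h)\in\overline{\cT}_n$. Then
\begin{equation}\label{eq:weights}
\mu^2h/4\le\Lambda_n(\tau)^2\le h\|\psi\|_{L^2}^2\le2h\qquad\text{and}\qquad\max_k|w_k|\le m(\tau).
\end{equation}
If $\zeta$ is integrable on $[0,1]$ and $S(y)=\int_0^y\zeta$, then
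\begin{equation}\label{eq:parts}
\int_0^1\psi_\tau(s)\zeta(s)\,ds=-\int S(t+hr)\,\nu(dr).
\end{equation}
\end{lemma}

\begin{proof}
At most $2nh+2\le4nh$ of the $\lambda_k$ are nonzero, and their sum is $\sqrt nh\mu$. The Cauchy--Schwarz inequality gives $nh^2\mu^2\le4nh\Lambda_n^2$, and also $\lambda_k^2\le\int_{I_k}\psi_\tau^2\le1/n$. Together with $|w_k|\le1$, this proves \eqref{eq:weights}. By Fubini's theorem the left side of \eqref{eq:parts} equals $\int(S(1)-S(t+hr))\,\nu(dr)$, and $\nu$ has total mass zero.
\end{proof}

The next bound is the one that \citet{BR} use under $H_0$. We apply it under alternatives as well.

\begin{lemma}\label{lem:plug}
If $|f_{\sigma_n}|\le B$ for a constant $B$ and all $n$, then $\sup_{\cT_n}|\hat\Psi_n-\Psi_n|=\cO_\P(1)$ under $\P_{\sigma_n}$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the supremum is at most $|1/\bar U-1|(\sum_kU_k^2)^{1/2}$. Since $0<v_k\le1+B$, we have $\Var(\bar U)=\cO(1/n)$ and $\E\sum_kU_k^2=\cO(n)$. So the two factors are $n^{-1/2}\cO_\P(1)$ and $n^{1/2}\cO_\P(1)$.
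\end{proof}

The constant $c_g$ enters both minimax bounds through the same identity. Write $\ell_n=\log(n)/(2\beta+1)$. If $a=\gamma c_g\rho_n$ and $h=(a/L)^{1/\beta}$, then substitution gives
\begin{equation}\label{eq:energy}
na^2h\|g\|_{L^2}^2=4\gamma^{2+1/\beta}\ell_n,\qquad\log\frac1h=\ell_n-\frac{\log\log n}{2\beta+1}+\cO(1),
\end{equation}
uniformly for $\gamma$ and $L$ in compact subsets of $(0,\infty)$.

\subsection{Proof of Theorem~\ref{thm:tight} (Calibration)}

Put $\xi_k=(X_k^2-1)/\sqrt2$. The tail bound below is that of \citet[Lemma~1]{LM}, for weights of either sign. We include its short proof.

\begin{lemma}\label{lem:chi}
Let $\Xi=\sum_kw_k\xi_k$, where $\sum_kw_k^2=1$ and $\max_k|w_k|\le m\le1$. For $z>0$ and $p\ge2$,
\[
\P\big(|\Xi|>\sqrt2(z+mz^2)\big)\le2e^{-z^2}\qquad\text{and}\qquad\|\Xi\|_p\le2p.
\]
\end{lemma}

\begin{proof}
For $|u|<1/2$ we have $\log\E e^{u(X_1^2-1)}=\sum_{i\ge2}(2u)^i/(2i)\le u^2/(1-2|u|)$. Hence
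\[
\log\E e^{\pm\theta\Xi}\le\frac{\theta^2}{2(1-\sqrt2m\theta)}\qquad\text{for }0<\theta<\frac1{\sqrt2m}.
\]
Markov's inequality with $\theta=\sqrt2z/(1+2mz)$ gives the tail bound. The choice $\theta=1/2$ gives $\E e^{|\Xi|/2}\le4$, and the moment bound follows from $|\Xi|^p\le(2p/e)^pe^{|\Xi|/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The claim about $\Lambda_n$ follows from \eqref{eq:weights}. So does a deterministic lower bound on $M_n$, because $\cT_n$ contains a point with $h\ge1/4$, where $\Gamma_n$ is bounded. By Lemma~\ref{lem:plug}, it remains to bound $\sup(|\Psi_n|-\Gamma_n)$ from above in probability.

Under $\P_c$ we have $U_k=X_k^2$. Let $\zeta=\sqrt n\xi_k$ on $I_k$, and $S(y)=\int_0^y\zeta$. By \eqref{eq:parts},
\begin{equation}\label{eq:Y}
Y(\tau):=\Lambda_n(\tau)\Psi_n(\tau)=\sum_k\lambda_k(\tau)\xi_k=-\int S(t+hr)\,\nu(dr).
\end{equation}
Fix $x\ge1$ and define the threshold $b=\Lambda_n\cdot(\Gamma_n+7x^2)$, a continuous deterministic function on $\overline{\cT}_n$. For $j\ge1$, divide $[0,1]\times[2^{-j-1},2^{-j}]$ into $2^{j+1}j^4$ closed squares of side $2^{-j-1}j^{-2}$. Their nonempty intersections with $\overline{\cT}_n$ are the \emph{cells of level $j$}. In each cell $Q$, choose a point $\tau_Q=(t_Q,h_Q)$ at which $b$ is smallest.

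\medskip\noindent\textbf{The chosen point.} Let $Q$ have level $j$, and write $\eta=\eta(\tau_Q)$, $m=m(\tau_Q)$ and $z=\sqrt\eta+x$. By the Cauchy--Schwarz inequality, $z^2\le(\frac12+\frac15)(2\eta+5x^2)\le(2\eta+5x^2)/\sqrt2$. Therefore
\[
\sqrt2(z+mz^2)\le\Gamma_n(\tau_Q)+\sqrt2x+5x^2\le\Gamma_n(\tau_Q)+7x^2.
\]
By \eqref{eq:weights}, $\eta\ge(j-1)\log2$, so $z^2\ge\eta+x(2\sqrt\eta+1)\ge(j-1)\log2+x\sqrt j$. Lemma~\ref{lem:chi} yields
\begin{equation}\label{eq:point}
\P_c\big(|Y(\tau_Q)|>b(\tau_Q)\big)\le2^{2-j}e^{-x\sqrt j}.
\end{equation}

\noindent\textbf{The rest of the cell.} Let $\omega(y,\delta)=\max\{|S(y')-S(y)|:y'\in[0,1],\,|y'-y|\le\delta\}$. As $S$ is piecewise linear, the maximum over $y'\ge y$ equals $\max_l|\sum_{k\le l}d_k\xi_k|$, where $d_k=\sqrt n\,|I_k\cap[y,y+\delta]|$ and $\sum_kd_k^2\le\delta$. By Doob's $L^p$-inequality and Lemma~\ref{lem:chi}, this maximum has $L^p$-norm at most $4p\sqrt\delta$. The same holds for $y'\le y$, so
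\[
\|\omega(y,\delta)\|_p\le8p\sqrt\delta\qquad\text{for }p\ge2.
\]
For $(t,h)\in Q$ and $|r|\le1$, the points $t+hr$ and $t_Q+h_Qr$ are at most $2^{-j}j^{-2}$ apart. Thus \eqref{eq:Y} gives
\[
\sup_{\tau\in Q}|Y(\tau)-Y(\tau_Q)|\le\Omega_Q:=\int\omega(t_Q+h_Qr,\,2^{-j}j^{-2})\,|\nu|(dr).
\]
Minkowski's integral inequality with $p=2j$ shows that $\|\Omega_Q\|_{2j}\le16V2^{-j/2}$. By Markov's inequality,
\begin{equation}\label{eq:osc}
\P_c\big(\Omega_Q>x2^{-j/2}\big)\le(16V/x)^{2j}.
\end{equation}

\noindent\textbf{The union bound.} The probability that an event in \eqref{eq:point} or \eqref{eq:osc} occurs for some cell is at most
\[
\sum_{j\ge1}j^4\Big(8e^{-x\sqrt j}+2\big(512V^2/x^2\big)^j\Big).
\]
This does not depend on $n$, and tends to zero as $x\to\infty$ by dominated convergence. Suppose that none of the events occurs. Every $\tau\in\cT_n$ lies in a cell $Q$ of some level $j$, and $2^{-j/2}\le\sqrt{2h}\le3\Lambda_n(\tau)/\mu$ by \eqref{eq:weights}. By the choice of $\tau_Q$,
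\[
|Y(\tau)|\le b(\tau_Q)+x2^{-j/2}\le b(\tau)+3x\Lambda_n(\tau)/\mu.
\]
Hence $|\Psi_n|-\Gamma_n\le7x^2+3x/\mu$ on all of $\cT_n$.
\end{proof}

\subsection{Proof of the minimax lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $g$ vanish outside $[-R,R]$, and put
\[
a=(1-\epsilon_n/2)c_g\rho_n,\qquad h=(a/L)^{1/\beta},\qquad N=\Big\lfloor\frac{J_2-J_1}{3Rh}\Big\rfloor.
\]
Then $nh\to\infty$. Both $a$ and $h$ decay polynomially in $n$, so they are $o(\epsilon_n)$. All statements below are for large $n$.

\medskip\noindent\textbf{The hypotheses.} Let $t_1,\dots,t_N$ be the midpoints of $N$ adjacent subintervals of $J$ of length $3Rh$, and define
\[
\sigma_j^2(s)=1+a\,g\Big(\frac{s-t_j}{h}\Big).
\]
This function is positive, and lies in $\cH(\beta,L)$ because $a=Lh^\beta$. Since $\|\sigma_j\|_{L^2}^2=1+ah\int g\ge1$, also $f_{\sigma_j}\in\cH(\beta,L)$. Moreover, as $h=o(\epsilon_n)$,
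\[
f_{\sigma_j}(t_j)=a\,\frac{1-h\int g}{1+ah\int g}=a(1-\cO(h))\ge(1-\epsilon_n)c_g\rho_n.
\]
So every $\sigma_j$ belongs to the alternative in the theorem.

\medskip\noindent\textbf{One likelihood ratio.} Let $\cL_j$ be the likelihood ratio of $\mathbf Z_n$ for $\sigma_j$ against $1$, and put $u_k=n\int_{I_k}(\sigma_j^2-1)\in[-a,a]$. Under $\P_{\sigma_j}$ we have $n\Delta_k^2=(1+u_k)X_k^2$, and hence
\[
\log\cL_j=\frac12\sum_k\big(u_kX_k^2-\log(1+u_k)\big).
\]
Jensen's inequality and \eqref{eq:energy} give $\sum_ku_k^2\le na^2h\|g\|_{L^2}^2\le4(1-\epsilon_n/2)^2\ell_n$. For $u\ge-a$ we have $u-\log(1+u)=\int_0^u\frac{s}{1+s}\,ds\le\frac{u^2}{2(1-a)}$. Since $a\le\epsilon_n/2$, it follows that
\[
\E_{\sigma_j}[\log\cL_j]\le(1-\epsilon_n/2)\ell_n,\qquad\Var_{\sigma_j}(\log\cL_j)=\frac12\sum_ku_k^2\le2\ell_n.
\]
Set $D=\exp((1-\epsilon_n/4)\ell_n)$. By Chebyshev's inequality, $\P_{\sigma_j}(\cL_j>D)\le32/(\epsilon_n^2\ell_n)$.

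\medskip\noindent\textbf{The average.} The supports of the $N$ perturbations are at least $Rh>1/n$ apart. The $\cL_j$ therefore depend on disjoint sets of increments, and are independent under $\P_1$. Consequently $\bar\cL=N^{-1}\sum_j\cL_j\1\{\cL_j\le D\}$ satisfies $\E_1[\bar\cL]\le1$ and $\Var_1(\bar\cL)\le D/N$. We conclude that
\[
\frac1N\sum_{j=1}^N\E_{\sigma_j}[\phi_n]\le\E_1[\phi_n\bar\cL]+\frac{32}{\epsilon_n^2\ell_n}\le\alpha+\sqrt{\frac DN}+\frac{32}{\epsilon_n^2\ell_n}.
\]
By \eqref{eq:energy}, $\log(D/N)=-\epsilon_n\ell_n/4+\cO(\log\log n)$. As $\epsilon_n^2\log n\to\infty$, the right side tends to $\alpha$.
\end{proof}

\subsection{Proof of the minimax upper bounds}

We first give the detection criterion, and then a deterministic lemma that supplies its hypotheses.

\begin{lemma}\label{lem:detect}
Suppose that $|f_{\sigma_n}|\le B$ for a constant $B$, and that $\tau_n=(t_n,h_n)\in\cT_n$ satisfies $nh_n\ge(\log n)^2$. Put
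\[
s_n=\sqrt{\frac{n}{2h_n}}\ \frac{|\int f_{\sigma_n}\psi_{\tau_n}|}{\|\psi\|_{L^2}}.
\]
If $s_n-\sqrt{2\log(1/h_n)}\to\infty$, then $\P_{\sigma_n}(T_n=1)\to1$.
\end{lemma}

\begin{proof}
Write $f=f_{\sigma_n}$, and let $\bar f$ equal the average $v_k-1$ of $f$ on each $I_k$. Then
\[
\E_{\sigma_n}[\Psi_n(\tau_n)]=\frac{\sqrt n\int\bar f\psi_{\tau_n}}{\sqrt2\,\Lambda_n(\tau_n)},\qquad\Var_{\sigma_n}(\Psi_n(\tau_n))=\sum_kw_k^2v_k^2\le(1+B)^2.
\]
The function $y\mapsto\int_0^y(f-\bar f)$ vanishes at every point $k/n$, so it is bounded by $B/n$ in absolute value. By \eqref{eq:parts} and \eqref{eq:weights}, replacing $\bar f$ by $f$ changes the mean by at most $VB/(\sqrt n\Lambda_n(\tau_n))=\cO(1)$. Chebyshev's inequality, Lemma~\ref{lem:plug} and the bound $\Lambda_n(\tau_n)^2\le h_n\|\psi\|_{L^2}^2$ now give
\[
|\hat\Psi_n(\tau_n)|\ge s_n-\cO_\P(1).
\]
Again by \eqref{eq:weights}, $\eta(\tau_n)\le\log(1/h_n)+\cO(1)=\cO(\log n)$ and $m(\tau_n)=\cO(1/\log n)$. Thus $\Gamma_n(\tau_n)\le\sqrt{2\log(1/h_n)}+\cO(1)$. So $M_n\to\infty$ in probability, while $\kappa_n^\alpha$ is bounded.
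\end{proof}

The next lemma replaces both Lemma~5.1 and Lemma~5.4 of \citet{BR}. It adapts the norm equivalence argument by which they prove the latter.

\begin{lemma}\label{lem:average}
There is a constant $A=A(\lfloor\beta\rfloor,\psi)$ such that every $f\in\cH(\beta,L)$ on an interval $I=[x-2h,x+2h]$ satisfies
\[
\sup_I|f|\le A\Big(Lh^\beta+\max_{|t-x|\le h}\frac1h\Big|\int f\psi_{(t,h)}\Big|\Big).
\]
\end{lemma}

\begin{proof}
Passing to $y\mapsto f(x+hy)$, we may assume $x=0$ and $h=1$. Put $q=\lfloor\beta\rfloor$ and
\[
\|f\|_\psi=\max_{|t|\le1}\Big|\int f(t+r)\psi(r)\,dr\Big|\le2\sup_I|f|.
\]
For a polynomial $P\ne0$, the function $t\mapsto\int P(t+r)\psi(r)\,dr$ is a polynomial whose leading coefficient is $\mu$ times that of $P$. So $\|\cdot\|_\psi$ is a norm on the polynomials of degree at most $q$, and $\sup_I|P|\le A_0\|P\|_\psi$ on this finite-dimensional space for some $A_0$. The Taylor polynomial $P$ of $f$ of order $q$ at zero satisfies $\sup_I|f-P|\le2^{q+1}L$. Hence $\sup_I|f|\le A_0\|f\|_\psi+(2A_0+1)2^{q+1}L$.
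\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to prove $\P_\sigma(T_n=1)\to1$ along an arbitrary sequence of admissible triples $(\beta,L,\sigma)$. We suppress their dependence on $n$ and write $f=f_\sigma$. The constant $A$ takes only finitely many values along the sequence. Since $\int_0^1|f|\le2$, Lemma~\ref{lem:average} with $I=[0,1]$ gives the uniform bound $|f|\le A(L+8)$.

In both parts we choose $h$ of exact order $(\log(n)/n)^{1/(2\beta+1)}$ and $t$ within distance $h$ of $J$. For large $n$ we then have $(t,h)\in\cT_n$, $nh\ge(\log n)^2$ and $\log(1/h)\le\ell_n$. By Lemma~\ref{lem:detect}, it remains to check that $s_n-\sqrt{2\ell_n}\to\infty$.

\medskip\noindent\textbf{Part (a).} Take $c=A(L+3)$ and $h=\rho_n^{1/\beta}$, and pick $x\in J$ with $|f(x)|\ge c\rho_n$. Lemma~\ref{lem:average} provides $t$ with $|t-x|\le h$ and
\[
\Big|\int f\psi_{(t,h)}\Big|\ge3h\rho_n\ge2\|\psi\|_{L^2}h\rho_n.
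\]
So $s_n\ge\sqrt{2nh\rho_n^2}=\sqrt{2\log n}$. The claim follows because $\ell_n\le\log(n)/(2\beta_1+1)$.

\medskip\noindent\textbf{Part (b).} Take $a=(1+\epsilon_n)c_*\rho_n$ and $h=(a/L)^{1/\beta}$, and pick $t\in J$ with $|f(t)|\ge a$. As in \citet{BR}, the H\"older condition gives
\[
\operatorname{sign}(f(t))\,f(s)\ge a-L|s-t|^\beta=a\,\psi_{(t,h)}(s)\qquad\text{for }|s-t|\le h.
\]
Multiplying by $\psi_{(t,h)}\ge0$ and integrating, we get
\begin{equation}\label{eq:signal}
\Big|\int f(s)\,\psi_\beta\Big(\frac{s-t}{h}\Big)\,ds\Big|\ge ah\|\psi_\beta\|_{L^2}^2.
\end{equation}
By \eqref{eq:energy}, $s_n\ge(na^2h\|\psi_\beta\|_{L^2}^2/2)^{1/2}\ge(1+\epsilon_n)\sqrt{2\ell_n}$. The claim follows because $\epsilon_n\sqrt{\ell_n}\to\infty$.
\end{proof}

This completes the proof of the four theorems of \citet{BR}.

\subsection{Proof of Remark~\ref{rem:smooth}}\label{sub:smooth}

We use the usual convexity argument of optimal recovery \citep{Don,DS}, in the form
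\begin{equation}\label{eq:recovery}
\int F\psi_\beta\ge\|\psi_\beta\|_{L^2}^2\qquad\text{for all }F\in\cH(\beta,1)\text{ on }[-R,R]\text{ with }F(0)\ge1.
\end{equation}
The inequality holds on the convex set $\mathcal C=\{F\in\cH(\beta,1)\cap L^2(\R):F(0)\ge1\}$, because $\psi_\beta$ is its element of least norm.

For general $F$, put $q=\lfloor\beta\rfloor$ and extend $F$ to a member of $\cH(\beta,1)$ on $\R$ by keeping $F^{(q)}$ constant on each side of $[-R,R]$. Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[-1,1]$. The derivatives of orders $q$ and $q+1$ of $y\mapsto r^{-q}F(ry)(1-\chi(y))$ are bounded uniformly in $r\ge R$, since $F$ is a polynomial of degree at most $q$ on each side. These functions therefore lie in $\cH(\beta,C)$ for some $C$ independent of $r$. Rescaling gives $F_r:=F\chi(\cdot/r)\in\cH(\beta,1+Cr^{q-\beta})$. So $F_r(\theta\,\cdot)\in\mathcal C$ for $\theta=(1+Cr^{q-\beta})^{-1/\beta}$, and $\int F(\theta y)\psi_\beta(y)\,dy\ge\|\psi_\beta\|_{L^2}^2$. Letting $r\to\infty$ proves \eqref{eq:recovery}.

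Taking $F=1$ shows that $\int\psi_\beta>0$. Hence $\psi_\beta$ is a bump, to which Theorem~\ref{thm:lower} applies, and $\psi=\psi_\beta(R\,\cdot)$ is a kernel. In the proof of Theorem~\ref{thm:upper}(b), inequality \eqref{eq:signal} now follows from \eqref{eq:recovery} with $F(y)=\operatorname{sign}(f(t))f(t+hy)/a$. Apply Lemma~\ref{lem:detect} at the point $(t,Rh)$. Since $Rh\|\psi\|_{L^2}^2=h\|\psi_\beta\|_{L^2}^2$, the bound on $s_n$ is unchanged, and the conclusion follows as before.\hfill$\square$

\end{document}
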